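\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\rE}{\mathbb{E}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\te}{\widetilde{\eta}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Why is the Convergence Time of Langevin Algorithms Dimension Independent? A Proof by a Weighted $L^2$ Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund, Ma and Zhang proved that the Langevin algorithm with prior diffusion converges in KL divergence at a dimension independent rate, for a strongly log-concave prior and a convex Lipschitz negative log-likelihood. Their proof rests on the differential calculus of Wasserstein space and the geodesic convexity of entropy. We replace this theory by two short computations: a change of measure with bounded drift, and a completed square in $L^2$ of the prior. The assumptions, step sizes and averaging weights are unchanged, and the constant improves from $5$ to $2$. The same argument covers stochastic gradients and smooth ridge separable likelihoods.
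\end{abstract}

\section{Introduction}
Much of the non-asymptotic theory of sampling is modelled on convex optimization. A particularly close parallel was found by Freund, Ma and Zhang~\cite{FMZ}. To sample from a density proportional to $e^{-(f+g)/\beta}$, they alternate the exact Langevin diffusion for $g$ with a gradient step for $f$. Suppose that $g$ is $m$-strongly convex and that $f$ is convex and $G$-Lipschitz. Their main theorem bounds the averaged KL error after $T$ steps by $5G^2/(\beta mT)$, in every dimension. This is the rate of the subgradient method.

The subgradient bound needs only the expansion of a square, while its sampling counterpart draws on a large theory. To control the diffusion step, the proof in~\cite{FMZ} imports the formula for the derivative of the Wasserstein distance along a continuity equation, the geodesic convexity of relative entropy, the description of its Wasserstein subdifferential, and the entropy dissipation identity. To control the initial error it imports the Bakry--\'Emery criterion and Talagrand's inequality. So it is natural to ask:
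\begin{center}
\emph{Can the dimension independent rate be proved without differentiating an entropy or a Wasserstein distance?}
\end{center}

We show that it can, using none of these six results. Relative entropy and squared Wasserstein distance are both suprema over bounded test functions. We put one test function for each into a single exponential, and apply two classical estimates for the prior diffusion to that exponential. One is the logarithmic Harnack inequality, which follows from Girsanov's theorem. The other says that a weighted $L^2$ norm decreases, and follows from one integration by parts. We prove both in full. Together they control the entropy and the distance at once. There is no transport map, Jacobian or geodesic, and no regularity of the laws of the iterates has to be checked. The remaining step is the usual telescoping sum of the subgradient method, which we keep from~\cite{DMM,FMZ}.

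Theorem~\ref{thm:lip} below contains Theorems 1 and 2 of~\cite{FMZ}.\footnote{All statement numbers for~\cite{FMZ} refer to the arXiv text of October 2021.} Its proof occupies Sections~\ref{sec:lip} and~\ref{sec:lemmas}. Section~\ref{sec:smooth} is a supplement on smooth $f$. It recovers the ridge separable results of~\cite{FMZ} from a general bound in terms of $L\cdot\trace(H)$, where $L$ is the smoothness constant and $\nabla^2f\preceq H$. It also shows by an example that the stronger bound with $\trace(H^2)$, stated in their Theorem 3, does not hold.

\section{Preliminaries}
\subsection{Problem Classes}
For a temperature $\beta>0$, the prior and the posterior on $\rR^d$ are
\[
\pi\propto e^{-g/\beta},\qquad p_*\propto e^{-U},\qquad U=(f+g)/\beta .
\]
Two assumptions hold throughout.
\begin{itemize}
\item[A0] The function $g:\rR^d\to\rR$ is $m$-strongly convex, with $m>0$.
\item[A1] The function $f:\rR^d\to\rR$ is convex.
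\end{itemize}
In addition, $f$ is Lipschitz in Section~\ref{sec:lip} and has a Lipschitz gradient in Section~\ref{sec:smooth}. Where $f$ or $g$ is not differentiable, $\nabla$ denotes a subgradient.

\subsection{Objective Functional and Variational Formulas}
Write $\mu(u)=\int u\,d\mu$ and $\Ent(\mu)=\KL(\mu\|\pi)$. Since $\ln(dp_*/d\pi)+f/\beta$ is constant, every probability measure $\mu$ with finite second moment satisfies
\begin{equation}\label{eq:split}
\KL(\mu\|p_*)=\Ent(\mu)-\Ent(p_*)+\beta^{-1}\big(\mu(f)-p_*(f)\big).
\end{equation}
This is the quantity written $\beta^{-1}[Q(\mu)-Q(p_*)]$ in~\cite{FMZ}. Let $W_2^2(\mu,\nu)$ be the minimum of $\rE\|X-Y\|^2$ over couplings $X\sim\mu$, $Y\sim\nu$. For a bounded Lipschitz function $\varphi$, put $\varphi_0=\varphi$ and
\[
\varphi_r(x)=\inf_y\Big\{\varphi(y)+\frac{\|x-y\|^2}{2r}\Big\},\qquad r>0 .
\]
We use the Donsker--Varadhan formula~\cite[Lemma 1.4.3]{DE} and Kantorovich duality~\cite[Theorem 5.10]{Villani}. For all probability measures $\mu,\nu$ and all $\delta>0$,
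\begin{align}
\Ent(\mu)&=\sup\big\{\mu(u)-\ln\pi(e^u):\ u\text{ bounded and Borel}\big\},\label{eq:DV}\\
\frac{W_2^2(\mu,\nu)}{2\delta}&=\sup\big\{\mu(\varphi_\delta)-\nu(\varphi):\ \varphi\text{ bounded and Lipschitz}\big\}.\label{eq:K}
\end{align}
(The second formula is often stated for bounded continuous $\varphi$. Replacing $\varphi(y)$ by the bounded Lipschitz function $\sup_x\{\varphi_\delta(x)-\|x-y\|^2/(2\delta)\}$ does not increase $\varphi$ and does not change $\varphi_\delta$.)

\section{Related Works}
\paragraph{For Langevin algorithms,} the idea of adding an inequality for the diffusion step to one for the gradient step is due to Durmus, Majewski and Miasojedow~\cite{DMM}. Freund, Ma and Zhang~\cite{FMZ} removed the dimension by diffusing along the prior and evaluating both inequalities at the same iterate. Their averaging weights come from stochastic optimization~\cite{LSB}. Huang, Dong, Zou and Zhang~\cite{HDZZ} analyze prior diffusion through an interpolating SDE. They need no convexity of $f$, but they assume a normal prior and a bounded Hessian, so their argument does not cover Theorem~\ref{thm:lip}. Later work on composite targets and dimension independent rates, such as~\cite{LFZ,LC,ZDLG}, concerns other algorithms.

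\paragraph{For the diffusion step,} the estimate that is needed, \eqref{eq:evi} below, is known as the evolution variational inequality~\cite{AGS}. It also has a semigroup proof, due to Daneri and Savar\'e~\cite{DS} and Ambrosio, Gigli and Savar\'e~\cite{AGS15}, and sketched in~\cite[Section 6]{BGL}. That proof joins two measures by a regular curve of densities, diffuses each point of the curve for a different time, and differentiates the entropy along the result. Another route passes through entropic interpolations~\cite{Ripani}. Our argument needs no curve joining the two measures.

The argument closest to ours is that of Bobkov, Gentil and Ledoux~\cite{BoGL}, in the form given by Bakry, Gentil and Ledoux~\cite[inequality (12)]{BGL}. They use the logarithmic Harnack inequality to bound the entropy after diffusion by the distance before it. Their bound omits the distance \emph{after} diffusion, which is the term needed for telescoping. We recover that term from the integral maximum principle, a tool for heat kernel bounds that goes back to Aronson; see Grigor'yan~\cite{Grigoryan}. Differentiating $\varphi_r$ along a heat flow is the idea of Kuwada's lemma~\cite{GKO}. A dual form of the $L^2$ estimate can also be read from the dynamic formula for the Schr\"odinger cost~\cite{GLR}. Thus both of our lemmas are known, and so is~\eqref{eq:evi}. Our contribution is the direct passage from the lemmas to~\eqref{eq:evi}, which we have not seen elsewhere.

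\section{Langevin Algorithms}
Algorithm~\ref{alg} combines the two algorithms of~\cite{FMZ}. In the stochastic version, $f(w)=\rE_z\,\ell(w,z)$ and $\nabla f(w)=\rE_z\nabla\ell(w,z)$, and each step uses a fresh minibatch $\cS$ of i.i.d.\ draws of $z$. The full gradient version is the case $\ell(\cdot,z)=f$.

\begin{algorithm}[H]
\caption{Langevin algorithm with prior diffusion~\cite{FMZ}}\label{alg}
Draw $w_0$ from the prior $\pi$\;
\For{$t=1,\dots,T$}{
Run $dX_s=-\nabla g(X_s)\,ds+\sqrt{2\beta}\,dB_s$ from $X_0=w_{t-1}$, and set $\tw_t=X_{\eta_t}$\;
Set $\xi_t=|\cS|^{-1}\sum_{z\in\cS}\nabla\ell(\tw_t,z)$\;
Set $w_t=\tw_t-\te_t\,\xi_t$, where $\te_t=(1-e^{-m\eta_t})/m$\;
}
\end{algorithm}

Let $p_t$ and $\tp_t$ be the laws of $w_t$ and $\tw_t$. The initialization $p_0=\pi$ is the one chosen in the proof of Theorem 1 of~\cite{FMZ}.

Dividing $f,g,\ell,m$ by $\beta$ and multiplying $\eta_t,\te_t$ by $\beta$ gives the same Markov chain at temperature $1$. Both of our theorems are invariant under this change, so \emph{we take $\beta=1$ everywhere except in the statements of the theorems and the corollary.}

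Let $P_sF(x)=\rE[F(X_s)\mid X_0=x]$, and let $\mu P_s$ be the law of $X_s$ when $X_0\sim\mu$. We use only the basic properties of this diffusion. First, the SDE has a unique strong solution, also after a Lipschitz drift is added. Second, $\pi$ is invariant, and $P_s$ is a strongly continuous self-adjoint semigroup on $L^2(\pi)$ whose generator $\mathcal L=\Delta-\nabla g\cdot\nabla$ satisfies
\begin{equation}\label{eq:ibp}
\pi(u\,\mathcal Lv)=-\pi\big(\langle\nabla u,\nabla v\rangle\big),\qquad u\in H^1(\pi),\quad v\in\mathrm{Dom}(\mathcal L)\subset H^1(\pi).
\end{equation}
Neither fact requires $g$ to be smooth; see~\cite{Cepa} and~\cite{FOT}, respectively.

\section{Convergence in Lipschitz Convex Case}\label{sec:lip}
\paragraph{Assumption for the Lipschitz convex case:}
\begin{itemize}
\item[$\mathrm{A2_L}$] $\|\nabla\ell(w,z)\|\le G$ for all $w$ and $z$.
\end{itemize}
This implies that $f$ is $G$-Lipschitz, and for full gradients it says nothing more.

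\begin{theorem}\label{thm:lip}
Assume $\mathrm{A0}$, $\mathrm{A1}$ and $\mathrm{A2_L}$. Run Algorithm~\ref{alg}, with full or stochastic gradients, using $\te_t=2/(m(t+2))$. Then for every $T\ge1$,
\[
\sum_{t=1}^T\frac{1+0.5t}{T+0.25\,T(T+1)}\,\KL(\tp_t\|p_*)\le\frac{2G^2}{\beta mT}.
\]
In particular, the mixture of $\tp_1,\dots,\tp_T$ with these weights has KL divergence at most $\epsilon$ from $p_*$ once $T\ge2G^2/(\beta m\epsilon)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
We start from two estimates on functions, proved in Section~\ref{sec:lemmas}. In both, $\delta>0$ and $F$ is a positive Borel function with $\ln F$ bounded.

\begin{lemma}[Logarithmic Harnack inequality]\label{lem:harnack}
Let $\lambda=(1-e^{-2m\delta})/(2m\delta)$. For all $x,y\in\rR^d$,
\[
P_\delta(\ln F)(x)\le\ln P_\delta F(y)+\frac{\lambda\|x-y\|^2}{4\delta}.
\]
\end{lemma}

\begin{lemma}[Weighted $L^2$ estimate]\label{lem:L2}
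For every bounded Lipschitz $\varphi$,
\[
\pi\big((P_\delta F)^2e^{-\varphi}\big)\le\pi\big(F^2e^{-\varphi_\delta}\big).
\]
\end{lemma}

Let $\mu$ have finite second moment and put $\rho=\mu P_\delta$. Take test functions $u$ and $\varphi$ as in~\eqref{eq:DV} and~\eqref{eq:K}, and define $F>0$ by
\[
F^2=e^{u+\varphi_\delta}.
\]
Average Lemma~\ref{lem:harnack} over an optimal coupling of $\mu$ and $p_*$, then apply~\eqref{eq:DV} to $p_*$, and then Lemma~\ref{lem:L2}:
\begin{align*}
\rho(u)+\rho(\varphi_\delta)-p_*(\varphi)-\frac{\lambda}{2\delta}W_2^2(\mu,p_*)
&\le p_*\Big(\ln\big[(P_\delta F)^2e^{-\varphi}\big]\Big)\\
&\le\Ent(p_*)+\ln\pi\big((P_\delta F)^2e^{-\varphi}\big)\\
&\le\Ent(p_*)+\ln\pi(e^u).
\end{align*}
The two test functions have separated. Taking the supremum over each gives
\begin{equation}\label{eq:short}
W_2^2(\mu P_\delta,p_*)+2\delta\big[\Ent(\mu P_\delta)-\Ent(p_*)\big]\le\lambda\,W_2^2(\mu,p_*).
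\end{equation}

Now fix $\eta>0$ and apply~\eqref{eq:short} $N$ times in succession with $\delta=\eta/N$. By the data processing inequality, $\Ent(\mu P_{j\delta})\ge\Ent(\mu P_\eta)$ for $j\le N$. Hence
\[
W_2^2(\mu P_\eta,p_*)+2\delta\,\frac{1-\lambda^N}{1-\lambda}\big[\Ent(\mu P_\eta)-\Ent(p_*)\big]\le\lambda^NW_2^2(\mu,p_*).
\]
Since $\lambda=1-m\delta+O(\delta^2)$, letting $N\to\infty$ gives, with $\te=(1-e^{-m\eta})/m$,
\begin{equation}\label{eq:evi}
W_2^2(\mu P_\eta,p_*)+2\te\big[\Ent(\mu P_\eta)-\Ent(p_*)\big]\le(1-m\te)\,W_2^2(\mu,p_*).
\end{equation}

What remains is the standard subgradient calculation. We state it in a form that also serves the smooth case, and prove it just below.

\begin{proposition}\label{prop:sum}
Assume $\mathrm{A0}$ and $\mathrm{A1}$, and that $\rE_z\|\nabla\ell(w,z)\|^2$ grows at most quadratically in $w$. Let $\te_t=2/(m(t+k))$ with $k>1$, and put $\Gamma=\pi(f)-p_*(f)$. Then
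\[
\frac m2W_2^2(\pi,p_*)\le\Gamma
\qquad\text{and}\qquad
\sum_{t=1}^T(t+k)\,\KL(\tp_t\|p_*)\le\frac{k^2\Gamma}{2}+\frac1m\sum_{t=1}^T\rE\|\xi_t\|^2<\infty .
\]
\end{proposition}

Because $f$ is $G$-Lipschitz, $\Gamma\le G\,W_2(\pi,p_*)\le G\sqrt{2\Gamma/m}$, so $\Gamma\le2G^2/m$. With $k=2$ and $\|\xi_t\|\le G$ we obtain
\[
\sum_{t=1}^T(t+2)\,\KL(\tp_t\|p_*)\le\frac{(T+4)G^2}{m}.
\]
Dividing by $\sum_{t=1}^T(t+2)=T(T+5)/2$ proves the bound. The claim about the mixture follows because $\KL(\cdot\|p_*)$ is convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Taking $\mu=\pi$ in~\eqref{eq:evi} gives $\frac m2W_2^2(\pi,p_*)\le\Ent(p_*)$. Taking $\mu=\pi$ in~\eqref{eq:split} gives $\Ent(p_*)\le\Gamma$. This proves the first claim.

By induction, \eqref{eq:evi} and the growth assumption show that all iterates have finite second moments and that $\Ent(\tp_t)<\infty$. Write $V_t=W_2^2(p_t,p_*)$. Couple $Y\sim p_*$ optimally with $\tw_t$, and draw the minibatch independently of this pair. Then $\rE[\xi_t\mid\tw_t,Y]=\nabla f(\tw_t)$, so convexity of $f$ gives
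\[
V_t\le\rE\|\tw_t-\te_t\xi_t-Y\|^2\le W_2^2(\tp_t,p_*)-2\te_t\big[\tp_t(f)-p_*(f)\big]+\te_t^2\,\rE\|\xi_t\|^2 .
\]
Add~\eqref{eq:evi} with $\mu=p_{t-1}$ and $\eta=\eta_t$, and use~\eqref{eq:split}:
\[
2\te_t\,\KL(\tp_t\|p_*)\le(1-m\te_t)V_{t-1}-V_t+\te_t^2\,\rE\|\xi_t\|^2 .
\]
Divide by $m\te_t^2$ and use $(t+k)(t+k-2)\le(t+k-1)^2$:
\[
(t+k)\,\KL(\tp_t\|p_*)\le\frac m4\Big[(t+k-1)^2V_{t-1}-(t+k)^2V_t\Big]+\frac1m\rE\|\xi_t\|^2 .
\]
The bracket telescopes, and $mk^2V_0/4\le k^2\Gamma/2$ by the first claim.
\end{proof}

\section{Convergence in Smooth Convex Case}\label{sec:smooth}
As in~\cite{FMZ}, we now take $g(w)=\frac m2\|w\|^2$. Let $w_*$ minimize $f+g$.

\paragraph{Assumptions for the smooth convex case:}
\begin{itemize}
\item[$\mathrm{A2_S}$] Each $\ell(\cdot,z)$ is convex with $L$-Lipschitz gradient. Moreover $f\ge0$ and $\nabla^2f\preceq H$.
\item[$\mathrm{A3_S}$] $\rE_z\|\nabla\ell(w_*,z)-\nabla f(w_*)\|^2\le b^2$. For full gradients, $b=0$.
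\end{itemize}
We use the schedule $\te_t=2/(8L+mt)$ of~\cite{FMZ}. We assume $8L>m$, which is the condition for $\eta_1$ to be well defined and finite.

\begin{theorem}\label{thm:smooth}
Under these assumptions, put $k=8L/m$ and
\[
M=\frac{L\max\{L,\trace(H)\}}{m^2}+U(0)+\frac{b^2}{\beta m|\cS|}.
\]
Then
\[
\frac{\sum_{t=1}^T(t+k)\,\KL(\tp_t\|p_*)}{\sum_{t=1}^T(t+k)}
\le\frac{128L^2}{m^2T(T+1)}\Big(U(0)+\frac{\trace(H)}{2m}\Big)+\frac{8M}{T+1}.
\]
For $\epsilon\le1$, the right side is at most $\epsilon$ once $T\ge32M/\epsilon$.
\end{theorem}

\paragraph{Ridge Separable Case}
Let $\ell(w,z_i)=s_i(w^\top z_i)$ and $f=\frac1n\sum_{i=1}^n\ell(\cdot,z_i)$, with $|s_i''|\le L_s$ and $\|z_i\|^2\le R_z$. The following gives the rates of Corollaries 1 and 2 of~\cite{FMZ}.

\begin{corollary}
Let $f$ be convex, nonnegative and of this form, and take $L=L_sR_z$ in the schedule. For stochastic gradients, suppose also that each $s_i$ is convex and that $|s_i'(w_*^\top z_i)|\le b_s$. Then the averaged KL error is at most $\epsilon\le1$ once
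\[
T\ge\frac{32}{\epsilon}\Big(\frac{L_s^2R_z^2}{m^2}+U(0)+\frac{R_zb_s^2}{\beta m|\cS|}\Big).
\]
For full gradients the last term is omitted.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:smooth} with $H=\frac{L_s}{n}\sum_iz_iz_i^\top$, whose trace is at most $L$. In the stochastic case take $b^2=R_zb_s^2$.
\end{proof}
Convexity of the individual losses is also used in~\cite{FMZ}, where it is part of Assumption $\mathrm{A2_S^{SG}}$.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We bound the two terms in Proposition~\ref{prop:sum}. Put
\[
D(w)=f(w)-f(w_*)-\langle\nabla f(w_*),w-w_*\rangle,\qquad\gamma=\mathcal N(w_*,I/m).
\]
Since $\nabla f(w_*)=-mw_*$, we have $p_*\propto e^{-D}\gamma$. By Jensen's inequality and $\nabla^2f\preceq H$,
\[
\KL(\tp_t\|p_*)=\KL(\tp_t\|\gamma)+\tp_t(D)+\ln\gamma(e^{-D})\ge\tp_t(D)-\gamma(D)\ge\tp_t(D)-\frac{\trace(H)}{2m}.
\]
Also, $D(0)\ge0$ and $f(w_*)\ge0$ give $m\|w_*\|^2\le f(0)$.

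Let $\xi_t^*$ be the gradient of the same minibatch at $w_*$. A convex function $h$ with $L$-Lipschitz gradient satisfies $\|\nabla h(x)-\nabla h(y)\|^2\le2L[h(x)-h(y)-\langle\nabla h(y),x-y\rangle]$. Applying this to the minibatch loss,
\begin{align*}
\rE\|\xi_t\|^2\le2\rE\|\xi_t-\xi_t^*\|^2+2\rE\|\xi_t^*\|^2
&\le4L\,\tp_t(D)+2m^2\|w_*\|^2+\frac{2b^2}{|\cS|}\\
&\le4L\,\KL(\tp_t\|p_*)+2mM .
\end{align*}
Since $4L/m\le(t+k)/2$, the KL terms can be moved to the left side in Proposition~\ref{prop:sum}. This leaves
\[
\sum_{t=1}^T(t+k)\,\KL(\tp_t\|p_*)\le k^2\Gamma+4MT .
\]
The stated bound follows from $\Gamma\le\pi(f)\le f(0)+\trace(H)/(2m)$ and $\sum_t(t+k)\ge T(T+1)/2$. Finally, $L^2/m^2\le M$, and $U(0)+\trace(H)/(2m)\le4M$ because $m<8L$. So the bound is at most $512M^2/T^2+8M/T$, which is at most $\epsilon$ when $T\ge32M/\epsilon$.
\end{proof}

\paragraph{Dependence on the Hessian bound}
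Theorem 3 of~\cite{FMZ} states the full gradient bound with $\trace(H^2)$ in place of $L\cdot\trace(H)$. The proof of their Lemma 6 deduces $\|Av\|\le\|Hv\|$ from $0\preceq A\preceq H$, which is not valid in general. The following example shows that the stated inequality itself fails. This remark concerns the arXiv text; the rate attributed to~\cite{FMZ} in~\cite{HDZZ} already has $L\cdot\trace(H)$.

Take $\beta=m=1$. Let $\psi$ be a $C^2$ function with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[2,\infty)$ and $0\le\psi''\le1$. For $(x,y)\in\rR\times\rR^d$, put
\[
a(x,y)=10\Big(\sqrt{1+\|y\|^2/d}-1\Big)-d^{-1/4}x,\qquad f=1+\sqrt d\,\psi(a).
\]
Then $f$ is convex and positive, and $U(0)=1$. From $\|\nabla_ya\|^2\le100/d$ and $\nabla_y^2a\preceq(10/d)I$ we get
\[
\nabla^2f\preceq H:=\mathrm{diag}\big(2,\ 210\,d^{-1/2}I\big),\qquad\trace(H^2)=4+210^2,
\]
and we may take $L=210$. At $T=1$ the stated inequality would therefore bound $\KL(\tp_1\|p_*)=\KL(\pi\|p_*)$ uniformly in $d$. But let $q$ be $\pi$ translated by $d^{1/4}$ in the $x$ direction. This translation lowers $a$ by $1$, and $\Ent(q)=\sqrt d/2$. By~\eqref{eq:split} and $\KL(q\|p_*)\ge0$,
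\[
\KL(\pi\|p_*)\ge\pi(f)-q(f)-\Ent(q)\ge\sqrt d\,\Big(\pi\{a\ge3\}-\frac12\Big).
\]
The right side tends to infinity, because under $\pi$ we have $a\to10(\sqrt2-1)>4$ in probability.

\section{Proofs of the Two Supporting Lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:harnack}}
The inequality comes from~\cite{BoGL,Wang}. We prove it by the coupling method of Arnaudon, Thalmaier and Wang~\cite{ATW}.

\begin{proof}
Let $X$ be the prior diffusion started at $x$. Using the same Brownian motion, steer a second process from $y$ towards $X$:
\[
dZ_s=\big(-\nabla g(Z_s)+c_s\big)ds+\sqrt2\,dB_s,\qquad c_s=\frac{X_s-Z_s}{\delta-s},\qquad Z_0=y,\quad s<\delta .
\]
The noise cancels in $X-Z$, and strong convexity gives $\frac{d}{ds}\|X_s-Z_s\|^2\le-2\big(m+\frac1{\delta-s}\big)\|X_s-Z_s\|^2$. Thus
\[
\|X_s-Z_s\|\le e^{-ms}(1-s/\delta)\|x-y\|,\qquad\|c_s\|\le e^{-ms}\|x-y\|/\delta .
\]
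In particular $Z_s\to X_\delta$ as $s\uparrow\delta$, and $c$ is bounded. By Girsanov's theorem, $Z$ is the prior diffusion started at $y$ under the probability measure with density
\[
R=\exp\Big(-\frac1{\sqrt2}\int_0^\delta\langle c_s,dB_s\rangle-\frac14\int_0^\delta\|c_s\|^2ds\Big).
\]
Jensen's inequality now gives
\[
\ln P_\delta F(y)=\ln\rE\big[R\,F(X_\delta)\big]\ge\rE\ln F(X_\delta)-\frac14\rE\int_0^\delta\|c_s\|^2ds\ge P_\delta(\ln F)(x)-\frac{\lambda\|x-y\|^2}{4\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:L2}}
This is the computation behind the integral maximum principle~\cite{Grigoryan}, with weight $e^{-\varphi_r}$. It does not use convexity of $g$.

\begin{proof}
Let $\varphi$ be $K$-Lipschitz. Then $\varphi_r(x)=\inf_{\|a\|\le2K}\{\varphi(x-ra)+r\|a\|^2/2\}$, so $(r,x)\mapsto\varphi_r(x)$ is bounded and Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. Convexity of $\|\cdot\|^2$ gives $\varphi_{r+\varepsilon}(x+\varepsilon a)\le\varphi_r(x)+\varepsilon\|a\|^2/2$ for all $a$ and all $\varepsilon>0$. Choosing $a=\nabla\varphi_r(x)$ and letting $\varepsilon\downarrow0$, we find
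\[
\partial_r\varphi_r\le-\tfrac12\|\nabla\varphi_r\|^2\qquad\text{almost everywhere.}
\]

Put $v_s=P_sF$ and $\Lambda(s)=\pi(v_s^2e^{-\varphi_{\delta-s}})$. By the spectral theorem, $s\mapsto v_s\in L^2(\pi)$ is continuous on $[0,\delta]$ and continuously differentiable on $(0,\delta]$, where $v_s\in\mathrm{Dom}(\mathcal L)$ and $\partial_sv_s=\mathcal Lv_s$. The weight is bounded and Lipschitz. Hence $\Lambda$ is continuous on $[0,\delta]$ and locally Lipschitz on $(0,\delta]$, and $v_se^{-\varphi_{\delta-s}}\in H^1(\pi)$ for $s>0$. For almost every $s$, writing $r=\delta-s$ and using~\eqref{eq:ibp},
\begin{align*}
\Lambda'(s)&=\pi\Big(e^{-\varphi_r}\big[-2\|\nabla v_s\|^2+2v_s\langle\nabla v_s,\nabla\varphi_r\rangle+v_s^2\,\partial_r\varphi_r\big]\Big)\\
&\le-2\,\pi\Big(e^{-\varphi_r}\big\|\nabla v_s-\tfrac12v_s\nabla\varphi_r\big\|^2\Big)\le0 .
\end{align*}
Therefore $\Lambda(\delta)\le\Lambda(0)$, which is the claim.
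\end{proof}

\section{Conclusion}
The dimension independent rate of Freund, Ma and Zhang follows from three properties, each used in one short computation. Strong convexity of $g$ bounds the cost of steering one prior diffusion onto another. Reversibility of that diffusion makes a weighted $L^2$ norm decrease. Convexity of $f$ controls the gradient step. The dimension appears in none of these computations. Like the original theorem, our bounds concern an average over the iterates, and we make no claim about the last iterate.

\end{document}
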